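# Reconstruction Implies Transfer: Distribution-Free Bounds for Self-Taught Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In self-taught learning, sparse features are trained to reconstruct unlabeled data and are then reused for prediction. The existing learning bound requires the true dictionary to be recovered, which can be impossible for correlated codes. We prove that recovery is unnecessary. For a randomly perturbed overcomplete dictionary in $\mathbb R^d$, every sparse encoder with small reconstruction error approximately determines the hidden code through a linear map. This holds simultaneously for all code distributions and all encoders. For $M$ features, of which $s$ are active, the additional error is of order $Ms/d^2$ up to logarithms. We show that this order is optimal and that incoherence cannot replace the perturbation. As applications, we obtain a learning bound for arbitrary sparse autoencoders and a polynomial-time self-taught algorithm whose unlabeled sample size is linear in the number of atoms.

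## 1 Introduction

Self-taught learning (Raina et al., 2007) has two stages. A sparse representation is first fitted to unlabeled source samples. A linear predictor is then trained on this representation from labeled target samples. The usual explanation of its success is the model $x=Da+\xi$, in which $D\in\mathbb R^{d\times m}$ is a dictionary, $a$ is a $k$-sparse code, and labels are nearly linear in $a$. Kumagai (2016) derived a learning bound in this model under the condition that the first stage estimates $D$ within a small radius.

Three questions remain. First, what happens when $D$ cannot be estimated? If two coordinates of the code are always equal, for example, the data depend on the corresponding atoms only through their sum. Second, why should an objective that rewards only reconstruction and sparsity produce predictive features? Reconstruction alone is insufficient. The input $x$ reconstructs itself, but a linear function of $x$ explains at most a fraction $d/m$ of the variance of an isotropic code. Third, how many unlabeled samples are needed when nothing is known about the code distribution?

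We answer these questions for generic dictionaries. Our main result is an inequality of the form

$$
\min_U \mathbb E\|a-Ub\|^2\ \lesssim\ \min_V\mathbb E\|Da-Vb\|^2+\widetilde O\Big(\frac{Ms}{d^2}\Big),
$$

valid for every $s$-sparse feature vector $b\in\mathbb R^M$. The features may come from a local minimum, a dictionary of the wrong size, or a deep network. No independence, margin or identifiability condition is imposed. When $M=O(d)$, the sparsity may be nearly linear in $d$.

The reason is that each coordinate of $Da$ is a random linear task on the code, so reconstruction solves $d$ such tasks at once. These tasks do not span all tasks, because $d<m$. However, the error covariance left by a sparse representation is described by few parameters, and this forces success on the $d$ tasks to generalize.

Section 2 states and proves the inequality and discusses its optimality. Section 3 derives the learning bound and the algorithm. Section 4 concludes, and the appendices contain the remaining proofs.

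### 1.1 Related Work

The bound of Kumagai (2016) builds on the stability analysis of Mehta and Gray (2013). It is combined with recovery algorithms such as that of Arora et al. (2015), which require nearly independent codes. Awasthi and Vijayaraghavan (2018) allow most supports to be arbitrary, but use independent symmetric values and a portion of random supports.

Identifiability theorems also deduce recovery from reconstruction (Garfinkle and Hillar, 2019), most recently for sparse autoencoders (Nelson et al., 2026; Peng et al., 2026). They identify individual atoms, which is more than we conclude. In exchange, they require rich families of supports and values. We impose no such condition, and no conditioning on the learned dictionary.

Bhaskara and Tai (2019) dispense with distributional assumptions. For normalized data and codes, their algorithm reaches reconstruction error $\varepsilon$ with $O(mk^2/\varepsilon^5)$ atoms. Their guarantee does not concern the hidden code or prediction. Section 3.2 borrows their idea of using residuals as atoms, and our main theorem turns reconstruction guarantees of this kind into guarantees on the code.

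Generalization across random tasks goes back to Baxter (2000). Sketches that preserve all rank-$M$ regression costs use dimension of order at least $M$ (Cohen et al., 2015; Dexter et al., 2023), whereas our $d$ can be much smaller than $M$. Passing to a small weighted sample before a union bound is an idea used in dimension reduction by Charikar and Waingarten (2022). Our parameter count and butterfly example are in the spirit of work on linear circuits and data structures (Valiant, 1977; Dvir et al., 2019).

## 2 Reconstruction Bound for Sparse Features

### 2.1 Problem Setting

We write $\|\cdot\|$ for the Euclidean norm and $C$ for absolute constants. For a positive semidefinite (PSD) matrix $S$, let $\operatorname{top}_r(S)$ be the sum of its $r$ largest eigenvalues, padded with zeros if necessary. We fix integers $3\le d\le m\le M$ and $1\le k\le s$.

**Assumption 1 (Dictionary).** We have $D=D_0+\gamma G$, where $0<\gamma\le1$, the fixed matrix $D_0\in\mathbb R^{d\times m}$ has columns of norm at most 1, and $G$ has independent $N(0,1/d)$ entries.

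**Assumption 2 (Code).** The random vector $a\in\mathbb R^m$ is $k$-sparse and satisfies $\|a\|\le1$.

The choice $D_0=0$, $\gamma=1$ gives the Gaussian dictionary. In general $D_0$ may be arbitrarily coherent. For a failure probability $0<\delta\le1/2$, set

$$
\Lambda=\log\frac{M}{\gamma\delta},\qquad
\kappa=\max\Big\{1,\ \max_{\|z\|\le1,\ \|z\|_0\le k}\|Dz\|^2\Big\}.
$$

For the Gaussian dictionary with $k\log m\le d$, we have $\kappa=O(1)$ with high probability.

**Definition 1 (Linear Error).** For square-integrable random vectors $u$ and $b$, let $U$ minimize $\mathbb E\|u-Ub\|^2$ over matrices. Define

$$
\Sigma(u\mid b)=\mathbb E(u-Ub)(u-Ub)^\top,\qquad \mathcal E(u\mid b)=\operatorname{tr}\Sigma(u\mid b).
$$

We call $\mathcal E(a\mid b)$ the *code error* and $\mathcal E(Da\mid b)$ the *reconstruction error*. Since least squares is an orthogonal projection in $L^2$,

$$
w^\top\Sigma(a\mid b)w=\min_v\mathbb E(\langle w,a\rangle-\langle v,b\rangle)^2,\qquad
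\mathcal E(Da\mid b)=\operatorname{tr}\big(D\Sigma(a\mid b)D^\top\big).\tag{1}
$$

### 2.2 Bound Based on Reconstruction and Sparsity

**Theorem 1 (Reconstruction Implies Transfer).** Under Assumption 1, the following holds with probability at least $1-\delta$ over $D$. For every joint distribution of a code $a$ satisfying Assumption 2 and a square-integrable $s$-sparse vector $b\in\mathbb R^M$,

$$
\mathcal E(a\mid b)\le\frac{71}{\gamma^2}\,\mathcal E(Da\mid b)+\eta,\tag{2}
$$

where

$$
\eta=C\min\Big\{\operatorname{top}_{\lceil CMs\Lambda/d\rceil}(\mathbb E aa^\top),\ \ \frac{\kappa}{\gamma^2}\frac{Ms\Lambda^2}{d^2}\Big\}.\tag{3}
$$

The code distribution and the features may both be chosen after $D$ is seen. Two cases illustrate the bound, with $\gamma$ and $\kappa$ constant.

- If $M=O(d)$, then $\eta=O(s\Lambda^2/d)$ for every code distribution.
- If $M=O(m)$ and $\mathbb Eaa^\top\preceq O(1/m)I$, then $\eta=O(s\Lambda/d)$ at any degree of overcompleteness.

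Both expressions in (3) have the right order.

**Theorem 2 (Optimality).** In each case below there are a 1-sparse code $a$ satisfying Assumption 2 and an $s$-sparse $b\in\mathbb R^M$ with $\mathcal E(Da\mid b)=0$ and the stated code error.

1. Let $D$ be any $d\times m$ matrix, $2d\le m'\le m$, $M\ge2m'$ and $s\ge3$. Then
$$\mathcal E(a\mid b)\ge\min\Big\{\frac18,\frac{Ms}{48\,m'd}\Big\},$$
and all nonzero eigenvalues of $\mathbb Eaa^\top$ equal $1/(2m')$.
2. Let $d$ be a power of two and $D=[I,H]$, where $H$ is the normalized Walsh–Hadamard matrix. Let $s=3$ and $M=d(1+\log_2d)$. Then $\mathcal E(a\mid b)\ge1/8$.

The proof is in Appendix B. Part 1 with $m'=2d$ shows that $Ms\asymp d^2$ is, up to logarithms, the threshold at which reconstruction stops implying transfer. The dictionary in part 2 has coherence $1/\sqrt d$. Thus Theorem 1 fails if Assumption 1 is replaced by incoherence.

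### 2.3 Proof of Reconstruction Bound

We say that a family of PSD $m\times m$ matrices has *complexity* $p\ge1$ if it is covered by the images of at most $M^p$ maps $\theta\mapsto F(\theta)/g(\theta)$. Here $\theta\in\mathbb R^p$, $g(\theta)\ne0$, and $g$ and the entries of $F$ are polynomials of degree at most $4M$. The following two lemmas are proved in Appendix A.

**Lemma 1.** There is an absolute constant $C_0\ge1$ with the following property. Fix at most $2m$ families. With probability at least $1-\delta$, every member $S$ of these families with $\operatorname{tr}S\le4M$ satisfies

$$
\log\det(I+S)\le\gamma^{-2}\operatorname{tr}(DSD^\top)+C_0p\Lambda/d,\tag{4}
$$

where $p$ is the complexity of its family.

We use the following families, none of which depends on $D$.

The family $\mathcal F_0$ consists of the matrices $A^\top(I-P_B)A$. Here $A\in\mathbb R^{18M\times m}$ has $k$-sparse rows, $B\in\mathbb R^{18M\times M}$ has $s$-sparse rows, and $P_B$ projects onto the column space of $B$. There are at most $M^{36Ms}2^M$ choices of the row supports and of a column basis $J$ of $B$. For each choice there are at most $36Ms$ free entries. Cramer's rule applied to $P_B=B_J(B_J^\top B_J)^{-1}B_J^\top$ gives degree at most $2M+2$. Hence $\mathcal F_0$ has complexity $37Ms$.

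For $1\le r\le m$, set

$$
n_r=\Big\lfloor\frac{rd}{4C_0(k+r)\Lambda}\Big\rfloor.
$$

When $n_r\ge1$, the family $\mathcal F_r$ consists of the matrices $WW^\top$ with $W=\sum_{j\le n_r}\alpha_j\beta_j^\top$, where each $\alpha_j\in\mathbb R^m$ is $k$-sparse and $\beta_j\in\mathbb R^r$. It has complexity $n_r(k+r)$.

We work on the event of Lemma 1 for these families. Fix any admissible $(a,b)$. Let $\Sigma=\Sigma(a\mid b)$ have eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ and orthonormal eigenvectors $z_i$. Terms with $i>m$ are read as zero.

**Lemma 2.** For every $1\le r\le m$,

$$
r\lambda_{2r-1}\le\frac7{\gamma^2}\sum_{i=r}^{2r-1}\lambda_i\|Dz_i\|^2+\frac{C\kappa(k+r)\Lambda}{\gamma^2d}.
$$

First, we replace the distribution by $O(M)$ points. Split the second moment matrix $K$ of $(a,b)$ according to the support of $(a,b)$, and diagonalize each piece. This writes $K=\sum_i u_iu_i^\top$ as a finite sum in which each $u_i$ consists of a $k$-sparse part and an $s$-sparse part.

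Batson et al. (2012) show that any finite sum $K=\sum_i u_iu_i^\top$ in dimension $q$ admits weights $\omega_i\ge0$, at most $9q$ of them nonzero, such that $K\preceq\sum_i\omega_iu_iu_i^\top\preceq4K$. Since $m+M\le2M$, we obtain $A,B$ as in the definition of $\mathcal F_0$ with

$$
K\preceq[A,B]^\top[A,B]\preceq4K.
$$

Let $S=A^\top(I-P_B)A$. Evaluate the three quadratic forms at $(w,-v)$ and minimize over $v$. By (1), this gives $\Sigma\preceq S\preceq4\Sigma$.

Second, we bound the small eigenvalues. Set $r_0=\min\{m,\lceil37C_0Ms\Lambda/d\rceil\}$. We claim that

$$
\operatorname{tr}\Sigma\le8\gamma^{-2}\mathcal E(Da\mid b)+3\operatorname{top}_{r_0}(\Sigma).\tag{5}
$$

This is immediate if $r_0=m$ or $\Sigma=0$. Otherwise put $t=\operatorname{top}_{r_0}(\Sigma)/r_0$. Then $t\ge\operatorname{tr}\Sigma/m$, so $S/t\in\mathcal F_0$ has trace at most $4m$. Also $\lambda_i\le t$ for $i>r_0$. Using $\log(1+u)\ge u/2$ on $[0,1]$ and then (4), we get

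$$
\sum_{i>r_0}\lambda_i\le2t\log\det(I+\Sigma/t)\le2t\log\det(I+S/t)
\le8\gamma^{-2}\operatorname{tr}(D\Sigma D^\top)+2tr_0 .
$$

This proves (5). Since $\Sigma\preceq\mathbb Eaa^\top$, inequality (2) holds with the first expression in (3).

Third, we bound the large eigenvalues. Let $r$ range over the powers of two with $1\le r\le r_0$. Each of the $2r$ eigenvalues with index in $[2r,4r-1]$ is at most $\lambda_{2r-1}$. Accounting also for $\lambda_1$, we have $\operatorname{top}_{r_0}(\Sigma)\le3\sum_r r\lambda_{2r-1}$. The blocks $[r,2r-1]$ are disjoint, so Lemma 2 yields

$$
\operatorname{top}_{r_0}(\Sigma)\le\frac{21}{\gamma^2}\mathcal E(Da\mid b)+\frac{C\kappa(k\Lambda+r_0)\Lambda}{\gamma^2d}.
$$

Because $k\le s$ and $d\le M$, we have $k\Lambda+r_0\le CMs\Lambda/d$. Substitution into (5) gives (2) with the second expression in (3). ∎

## 3 Prediction and Learnability in Self-Taught Learning

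We now add noise and labels. Throughout this section, $D$ is fixed in the event of Theorem 1. Subscripts $\mathcal S$ and $\mathcal T$ refer to the source and target distributions. The proofs of both theorems are in Appendix C.

**Assumption 3 (Noise).** We observe $x=Da+\xi$, where $\xi$ is independent of $a$ and $\mathbb Ee^{\langle u,\xi\rangle}\le e^{\sigma^2\|u\|^2/(2d)}$ for all $u$.

In particular $\mathbb E\|\xi\|^2\le\sigma^2$, so a constant $\sigma$ allows noise as large as the signal.

### 3.1 Learning Bound for Arbitrary Encoders

Suppose that the source stage returns a dictionary $V\in\mathbb R^{d\times M}$ and an encoder $\psi:\mathbb R^d\to\mathbb R^M$ with $\psi(x)$ square-integrable. Its excess reconstruction risk on the target is

$$
\Delta_{\mathcal T}=\max\big\{0,\ \mathbb E_{\mathcal T}\|x-V\psi(x)\|^2-\mathbb E_{\mathcal T}\|\xi\|^2\big\}.
$$

The target stage receives $n$ independent labeled samples with $|y|\le R_{\mathcal Y}$. It applies the estimator $\widehat h$ of Forster and Warmuth (2002), a polynomial-time correction of least squares, to the features $\psi(x)$. Write $\mathcal R(h)=\mathbb E_{\mathcal T}(y-h(x))^2$. Our baseline is $\mathcal R^*(w)=\mathbb E_{\mathcal T}(y-\langle w,a\rangle)^2$, the risk of an oracle that observes the code.

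**Theorem 3 (Learning Bound).** Let the target satisfy Assumptions 2 and 3, and put $\Sigma=\Sigma_{\mathcal T}(a\mid\psi(x))$. For every $w\in\mathbb R^m$,

$$
\sqrt{\mathbb E\,\mathcal R(\widehat h)}\le\sqrt{\mathcal R^*(w)}+\sqrt{w^\top\Sigma w}+R_{\mathcal Y}\sqrt{2M/n}.\tag{6}
$$

If $\psi$ is $s$-sparse, then

$$
\operatorname{tr}\Sigma\le\frac C{\gamma^2}\Big(\Delta_{\mathcal T}+\frac{\sigma^2s\Lambda}d\Big)+\eta_{\mathcal T}.\tag{7}
$$

If instead $\mathbb E_{\mathcal T}\|\psi(x)\|_1^2\le L^2$ and the columns of $V$ have norm at most 1, then (7) holds with $\Delta_{\mathcal T}+L^2/s$ in place of $\Delta_{\mathcal T}$.

The term $w^\top\Sigma w$ is at most $\|w\|^2\operatorname{tr}\Sigma$ for every task. Its mean is at most $\operatorname{tr}\Sigma$ when $w$ is drawn independently of $\Sigma$ with $\mathbb Eww^\top\preceq I$. The latter case includes dense tasks with $\|w\|^2=m$, which is the scale at which isotropic codes produce labels of order one.

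No relation between the source and the target is assumed. The source enters only through the reconstruction risk and the sparsity on the target, and both can be estimated without labels. The true dictionary with its best $k$-sparse fit has $\Delta_{\mathcal T}=0$, so every $\varepsilon$-minimizer of the $k$-sparse target reconstruction risk has $\Delta_{\mathcal T}\le\varepsilon$.

The last statement of the theorem covers the Lasso features of Raina et al. (2007) and Kumagai (2016). Suppose that $L^2=O(k)$, $M=O(d)$, $k\le d$ and $\gamma,\kappa,\sigma$ are constant. The choice $s=\lceil\sqrt{kd}\rceil$ then gives $\operatorname{tr}\Sigma=O(\Delta_{\mathcal T}+\Lambda^2\sqrt{k/d})$.

### 3.2 Transfer Learnability in Polynomial Time

Let $x_1,\dots,x_N$ be independent source samples, where $N\ge m$. Set

$$
M=N,\qquad\theta=\frac m{kN},\qquad s=\lceil\theta^{-2}\log N\rceil.
$$

**Encoder.** For a dictionary $V$ with unit or zero columns $v_l$, define $\psi_V(x)$ by orthogonal matching pursuit. Start with no selected atoms and residual $\rho=x$. While $\|\rho\|>\|x\|/\sqrt N$ and some atom satisfies $|\langle v_l,\rho\rangle|>\theta\|\rho\|$, select the first such atom. Then refit $x$ by least squares on all selected atoms and update $\rho$. Return the final coefficients.

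Each step multiplies $\|\rho\|^2$ by at most $1-\theta^2$, so $\psi_V$ is $s$-sparse.

**Dictionary.** For $t=1,\dots,N$, let $V_t=[v_1,\dots,v_{t-1},0,\dots,0]$ and $\rho_t=x_t-V_t\psi_{V_t}(x_t)$. Set $v_t=\rho_t/\|\rho_t\|$ if $\|\rho_t\|>\|x_t\|/\sqrt N$, and $v_t=0$ otherwise. Output $V=V_\tau$ for a uniformly random $\tau\in\{1,\dots,N\}$.

**Theorem 4 (Transfer Learnability).** Let the source satisfy Assumptions 2 and 3. Suppose that the target law of $(a,\xi)$ has density at most $\beta$ with respect to the source law. Then

$$
\mathbb E\,\mathcal E_{\mathcal T}(a\mid\psi_V(x))\le\frac{C\beta}{\gamma^2}\Big(\frac{\kappa m}N+\sigma\sqrt{\frac{\kappa m}N}+\frac{\sigma^2s\Lambda}d\Big)+\beta\eta_{\mathcal S}.
$$

For constant $\beta,\gamma,\kappa,\sigma$ and $N=\lceil m/\varepsilon^2\rceil$ with $\varepsilon\le1$, the code error is

$$
O\Big(\varepsilon+\frac{mk^2\Lambda^3}{\varepsilon^6d^2}\Big)
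$$

for every code distribution. Consequently, at any fixed accuracy, $O(m)$ unlabeled and $O(m)$ labeled samples suffice in (6), for the tasks described after Theorem 3, whenever $mk^2\Lambda^3\ll d^2$. For $m=O(d)$ this permits $k$ up to $\sqrt d$ divided by logarithms, the range that Arora et al. (2015) reach with nearly independent codes. If $\mathbb E_{\mathcal S}aa^\top\preceq O(1/m)I$, the same range is available for every $m$ polynomial in $d$.

**Remark 1.** A linear number of unlabeled samples is necessary for small reconstruction risk. Take a Gaussian dictionary, no noise, and a fixed code law with $\mathbb Eaa^\top=I/m$. Condition on the source codes, the restriction of $D$ to their span, and a new code $a$. Let $a'$ be the component of $a$ orthogonal to that span. Then $Da$ is a fixed vector plus independent $N(0,\|a'\|^2I/d)$ noise, and $\mathbb E\|a'\|^2\ge1-N/m$. By the argument of Lemma 3 in Appendix C, any learned dictionary of size $M$ has expected $s$-sparse reconstruction risk at least $1-N/m-Cs\Lambda/d$.

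## 4 Conclusion

For a generic dictionary, sparsity and reconstruction suffice to make the hidden code approximately linear in the learned features, up to the threshold $Ms\asymp d^2$. This gives learning bounds for self-taught learning even when the dictionary is not identifiable.

Two limitations remain. The guarantee for dense tasks holds on average over the task. The polynomial-time algorithm reaches sparsity about $\sqrt d$, although Theorem 1 permits sparsity about $d$.

## A Appendix: Lemmas for Proof of Theorem 1

**Proof of Lemma 1.** Put $\Phi(S)=\log\det(I+S)-\gamma^{-2}\operatorname{tr}(DSD^\top)$. For a standard normal $X$, any real $\mu$ and any $\lambda\ge0$,

$$
\mathbb Ee^{-\lambda(\mu+X)^2/2}=(1+\lambda)^{-1/2}e^{-\lambda\mu^2/(2+2\lambda)}\le(1+\lambda)^{-1/2}.
$$

Diagonalize a fixed PSD matrix $S$ and use the rotation invariance of $G$. This gives

$$
\mathbb Ee^{d\Phi(S)/2}\le1.\tag{8}
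$$

Next we construct a net. By Warren (1968), in the form given by Goldberg and Jerrum (1995), $T$ polynomials of degree at most $q\ge1$ in $p$ variables realize at most $(8eqT)^p$ sign vectors in $\{-1,0,1\}^T$.

Let $\zeta=\gamma^2\delta/(5M^3)$. For each map $F/g$ covering a family, apply this bound to $g$ and the polynomials $F_{ij}-\ell\zeta g$, where $\ell$ ranges over the integers with $|\ell|\le\lceil4M/\zeta\rceil$. A PSD matrix of trace at most $4M$ has entries in $[-4M,4M]$. Hence two such matrices with the same sign vector differ by at most $\zeta$ in each entry. Choosing one representative per map and sign vector gives a deterministic net of PSD matrices of size at most $e^{Cp\Lambda}$.

By (8), Markov's inequality and a union bound, $\Phi\le Cp\Lambda/d$ on this net except with probability $\delta/(4m)$. Moreover $\mathbb E\|D\|_F^2\le2m$, so $\|D\|_F^2\le4m/\delta$ except with probability $\delta/2$. Over all families, the total failure probability is at most $\delta$.

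Finally, if $S'$ represents $S$, then $\|S-S'\|_{\rm op}\le m\zeta$. By Weyl's inequality,

$$
|\Phi(S)-\Phi(S')|\le m^2\zeta+\frac{4m^2\zeta}{\gamma^2\delta}\le\frac1d .
$$

This proves (4). ∎

**Proof of Lemma 2.** Write $\lambda=\lambda_{2r-1}$, and assume $\lambda>0$. Note that $\lambda\le1$.

If $n_r\lambda<200\kappa/\gamma^2$, then $(n_r+1)\lambda\le201\kappa/\gamma^2$. The definition of $n_r$ gives $r\lambda\le804C_0\kappa(k+r)\Lambda/(\gamma^2d)$, as required.

Suppose now that $n_r\lambda\ge200\kappa/\gamma^2$. Let $a^\perp=a-Ub$ be the least squares residual, and set

$$
Z=[z_r,\dots,z_{2r-1}],\qquad f=\big(\langle z_i,a^\perp\rangle/\lambda_i\big)_{i=r}^{2r-1}.
$$

Since $\mathbb E\,a(a^\perp)^\top=\Sigma$, we have $\mathbb E\,af^\top=Z$. Also $\mathbb E\|f\|^2\le r/\lambda$. Let $W$ be the average of $n_r$ independent copies of $af^\top$. Using $\|a\|\le1$ and $\|Da\|^2\le\kappa$, we obtain

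$$
\mathbb E\big[\|W-Z\|_F^2+\gamma^{-2}\|D(W-Z)\|_F^2\big]\le\frac{2\kappa r}{\gamma^2n_r\lambda}\le\frac r{100}.
$$

Fix a realization for which the bracket is at most $r/100$. Then $WW^\top\in\mathcal F_r$, and its trace is at most $1.21r\le4M$.

By Mirsky's inequality, the singular values $\varsigma_1,\dots,\varsigma_r$ of $W$ satisfy $\sum_i(\varsigma_i-1)^2\le r/100$. Hence $\sum_i|\varsigma_i-1|\le r/10$. The function $u\mapsto\log(1+u^2)$ is 1-Lipschitz, so

$$
\log\det(I+WW^\top)\ge(\log2-0.1)r\ge0.59r.
$$

On the other hand, (4) and the definition of $n_r$ give

$$
\log\det(I+WW^\top)\le\gamma^{-2}\|DW\|_F^2+\frac r4\le2\gamma^{-2}\|DZ\|_F^2+\frac r{50}+\frac r4.
$$

Thus $r\le7\gamma^{-2}\|DZ\|_F^2$. Multiply by $\lambda$ and use $\lambda\le\lambda_i$ for $i\le2r-1$. ∎

## B Appendix: Proof of Optimality

We identify vectors supported on the first $m'$ coordinates of $\mathbb R^m$ and of $\mathbb R^M$. Both parts of Theorem 2 use one construction.

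Suppose that $V\in\mathbb R^{d\times M}$ agrees with $D$ on the first $m'$ columns. Suppose also that $\mathcal C\subset\ker V$ is a finite set of $s$-sparse vectors whose span contains an $r$-dimensional subspace of $\mathbb R^{m'}$. Let the columns of $Z$ be an orthonormal basis of that subspace.

With probability $1/2$, let $(a,b)=(e_j,e_j)$ for a uniform $j\le m'$. Otherwise let $(a,b)=(0,Tc)$ for a uniform $c\in\mathcal C$. Then $Da=Vb$ always. The columns of $Z$ lie in the span of $\mathcal C$, so one sufficiently large $T$ gives, for all $U$,

$$
\mathbb E\|a-Ub\|^2\ge\frac{\|Z-UZ\|_F^2+\|UZ\|_F^2}{2m'}\ge\frac r{4m'}.\tag{9}
$$

**Part 1.** Choose a basis among the first $m'$ columns of $D$. Expressing the other columns in this basis gives at least $m'-d$ independent kernel vectors, each $(d+1)$-sparse.

Split such a vector as $z=z^{(1)}+\dots+z^{(q)}$, with $(s-2)$-sparse pieces and $q-1\le d/(s-2)\le3d/s$. For $i<q$, add the atom $D(z^{(1)}+\dots+z^{(i)})$ to $V$, and let $g_i\in\mathbb R^M$ be its coordinate vector. Put $g_0=g_q=0$. The vectors $z^{(i)}+g_{i-1}-g_i$ are $s$-sparse, lie in $\ker V$, and sum to $z$. Include them in $\mathcal C$.

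At least $M/2$ columns are available, so we can treat $r=\min\{m'-d,\lfloor Ms/(6d)\rfloor\}$ kernel vectors. Since $r\ge\min\{m'/2,Ms/(12d)\}$, the claim follows from (9).

**Part 2.** Write $H=H_1\cdots H_q$, where $q=\log_2d$ and each factor has two nonzero entries per column. Let $V$ contain the columns of $I,H_1,H_1H_2,\dots,H$, with $[I,H]$ listed first.

Each column of a layer after the first is a combination of two columns of the preceding layer. Let $\mathcal C$ consist of these 3-sparse relations. They reduce any vector to one supported on the layer $I$, on which $V$ is injective. Hence they span $\ker V$, which contains $\ker[I,H]$. Apply (9) with $m'=2d$ and $r=d$. ∎

**Remark 2.** If the columns of $D$ are pairwise linearly independent, $b$ can be made a function of $Da$. Replace $(0,Tc)$ by $(t_ce_1,t_ce_1+Tc)$, with distinct $t_c\in(0,1/\sqrt{2m'})$ and a larger $T$. This increases the sparsity by at most one. By $\|u+v\|^2\ge\|u\|^2/2-\|v\|^2$, it loses at most a factor of two in (9).

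## C Appendix: Proofs of Learning Bound and Learnability

**Lemma 3.** Fix $V\in\mathbb R^{d\times M}$. Let $P_J$ project onto the span of $Da$ and the columns of $V$ indexed by $J$, and put $Q=\max_{|J|\le s}\|P_J\xi\|^2$. Under Assumption 3, $\mathbb EQ\le C\sigma^2s\Lambda/d$. Moreover, for every $s$-sparse $b$, the vector $u=Da-Vb$ satisfies

$$
|\langle u,\xi\rangle|\le\sqrt Q\,\|u\|.\tag{10}
$$

*Proof.* Inequality (10) holds because $u$ lies in one of these spans. For the expectation, assume $\sigma>0$ and condition on $a$. With an independent standard Gaussian vector $g$,

$$
\mathbb Ee^{d\|P_J\xi\|^2/(4\sigma^2)}=\mathbb Ee^{\sqrt{d/(2\sigma^2)}\langle P_Jg,\xi\rangle}\le\mathbb Ee^{\|P_Jg\|^2/4}\le2^{(s+1)/2}.
$$

Sum over the at most $(M+1)^s$ sets $J$ and apply Jensen's inequality. ∎

**Proof of Theorem 3.** For any distribution of $M$-dimensional features and labels with $|y|\le R_{\mathcal Y}$, the Forster–Warmuth estimator satisfies

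$$
\mathbb E\,\mathcal R(\widehat h)\le\inf_v\mathbb E(y-\langle v,\psi(x)\rangle)^2+2R_{\mathcal Y}^2M/n;
$$

see also Mourtada et al. (2021), equation (4). The triangle inequality in $L^2$ and (1) give (6).

Let $b$ be any $s$-sparse random vector and $u=Da-Vb$. By (10),

$$
\|x-Vb\|^2-\|\xi\|^2=\|u\|^2+2\langle u,\xi\rangle\ge\tfrac12\|u\|^2-2Q.
$$

Therefore

$$
\mathcal E(Da\mid b)\le2\big(\mathbb E\|x-Vb\|^2-\mathbb E\|\xi\|^2\big)+4\,\mathbb EQ.\tag{11}
$$

Taking $b=\psi(x)$ and applying Lemma 3 and Theorem 1 proves (7).

For the last statement we use Maurey's sampling argument. Let $b$ be the average of $s$ conditionally independent vectors, each equal to $\|\psi\|_1\operatorname{sign}(\psi_l)e_l$ with probability $|\psi_l|/\|\psi\|_1$. Set $b=0$ if $\psi=0$. Then $\mathbb E[b\mid a,x]=\psi(x)$, and

$$
\mathbb E\|x-Vb\|^2\le\mathbb E\|x-V\psi(x)\|^2+L^2/s.
$$

Jensen's inequality gives $\mathcal E(a\mid\psi(x))\le\mathcal E(a\mid b)$. Apply (11) and Theorem 1 to $b$. ∎

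**Proof of Theorem 4.** Write $x_t=Da_t+\xi_t$. The stopping rule ensures that $|\langle v_t,v_{t'}\rangle|\le\theta$ for $t\ne t'$.

Let $J_j=\{t:j\in\operatorname{supp}a_t\}$. By Gershgorin's theorem, the Gram matrix of $(v_t)_{t\in J_j}$ has norm at most $1+\theta|J_j|$. Put $\alpha_t=|\langle v_t,Da_t\rangle|$. The Cauchy–Schwarz inequality and $\|De_j\|^2\le\kappa$ give

$$
\sum_{t=1}^N\alpha_t^2\le\sum_{j=1}^m\sum_{t\in J_j}\langle v_t,De_j\rangle^2\le\kappa(m+\theta kN)=2\kappa m.\tag{12}
$$

Let $u_t=Da_t-V_t\psi_{V_t}(x_t)=\rho_t-\xi_t$, and define $Q_t$ as in Lemma 3 for $(V_t,a_t,\xi_t)$. The lemma applies because $V_t$ is independent of $(a_t,\xi_t)$.

If $v_t=0$, then (10) gives $\|u_t\|^2\le\|u_t\|(\|\rho_t\|+\sqrt{Q_t})$. Hence $\|u_t\|^2\le2\|x_t\|^2/N+2Q_t$.

If $v_t\ne0$, we use the orthogonality of $\rho_t$ to the fitted vector:

$$
\tfrac12\|u_t\|^2-\tfrac12Q_t\le\langle\rho_t,u_t\rangle=\langle\rho_t,Da_t\rangle\le\alpha_t(\|u_t\|+\|\xi_t\|).
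$$

Since $\alpha_t\|u_t\|\le\alpha_t^2+\|u_t\|^2/4$, in both cases we have

$$
\|u_t\|^2\le2Q_t+4\alpha_t^2+4\alpha_t\|\xi_t\|+2\|x_t\|^2/N.
$$

Average over $t$ and take expectations. By (12), the Cauchy–Schwarz inequality, Lemma 3, $\mathbb E\|x_t\|^2\le\kappa+\sigma^2$ and $N\ge d$,

$$
\frac1N\sum_{t=1}^N\mathbb E\|u_t\|^2\le C\Big(\frac{\kappa m}N+\sigma\sqrt{\frac{\kappa m}N}+\frac{\sigma^2s\Lambda}d\Big).
$$

Each $x_t$ is a fresh sample for $V_t$, so the left side bounds $\mathbb E\,\mathcal E_{\mathcal S}(Da\mid\psi_V(x))$ from above. Theorem 1 applies to every realization of $V$ and bounds the code error on the source. Finally, the density condition gives $\mathcal E_{\mathcal T}(a\mid\psi_V(x))\le\beta\,\mathcal E_{\mathcal S}(a\mid\psi_V(x))$. ∎
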